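# Can the LP Relaxation of a Potts Problem Be Harder Than the Problem Itself?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LP relaxation of the Potts min-sum problem is known to be as hard as the general linear program. The known reductions lead to NP-hard classes of labeling problems, with unary costs spread over the graph. We ask whether the relaxation becomes easy when the labeling problem does, and show that it need not. We consider three labels, a planar graph, and no unary costs except for three seeds on the outer face. An optimal labeling can then be found in linear time. Yet every linear program reduces to the relaxation in time nearly linear in its dense encoding, and the relaxation is equivalent to planar linear programming under nearly linear reductions. Deciding whether it is tight is P-complete even for unit weights. The reduction extends to pixel grids with seeds in three corners and to the bidirected cut relaxation of the planar Steiner tree problem with three terminals.

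**Keywords:** Potts model, linear programming relaxation, multiway cut, planar graph, rectangular dissection, P-completeness.

## 1 Introduction

The *Potts min-sum problem* asks for a labeling of a graph that minimizes a sum of unary costs and of penalties paid by neighbors with different labels. It is a basic model of image segmentation, and many algorithms for it are built on its LP relaxation. With two labels, both the problem and its relaxation are minimum cut problems.

Průša and Werner [13] showed that with three labels the relaxation can encode any linear program, and they later made the reduction linear in time [15]. Similar results hold for the general min-sum problem [14], for several classical combinatorial problems [16], and for two-commodity flow [10,5]. In all these cases the underlying integer problem is NP-hard.

One may therefore ask whether the Potts relaxation merely inherits its difficulty from the problem it relaxes. A natural test case is a planar graph in which three objects on the outer face, the *seeds*, have prescribed labels and there are no other unary costs. An optimal segmentation is then bounded by three shortest paths in the dual graph and can be found in linear time [3]. The constructions of [13] do not apply here, since they rely on unary costs inside the gadgets. Unary costs can be replaced by edges to the seeds, but this destroys planarity.

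We show that the relaxation remains as hard as linear programming in this case. With suitable weights, its optimal solutions are exactly the drawings of a given floorplan in which given rooms are squares (§4). Such floorplans can copy and add numbers (§5), and hence encode linear programs (§6). This determines the complexity of the relaxation up to logarithmic factors: it is that of linear programming with a planar constraint matrix (Theorem 4). It also separates the relaxation from the problem. The optimal value of the problem can be computed in NC, whereas that of the relaxation cannot unless P = NC (Theorem 6).

Several ingredients have precedents. Planar graphs drawn in the simplex with edges parallel to its sides were used in [11,4] to determine the integrality gap for three terminals. The link between dissections into squares and linear equations is classical [1]. Splitting linear equations into additions and copies follows [10,14], and we remove crossings with the additive form [6] of McColl's crossover [12]. The main new step is the choice of weights that lets three boundary seeds enforce all the constraints of a floorplan.

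## 2 Seeded Potts Problem and Its LP Relaxation

Let $(V,E)$ be a connected graph with *objects* $V$, *object pairs* $E$, integer weights $h_e\ge0$, and distinct seeds $t_1,t_2,t_3\in V$. The *seeded Potts problem*, or three-terminal cut problem, is

$$\min\Big\{\sum_{\{u,v\}\in E}h_{uv}[\![k_u\ne k_v]\!]\ \Big|\ \mathbf k\in\{1,2,3\}^V,\ k_{t_i}=i\text{ for }i=1,2,3\Big\}.\tag{1}$$

The seeds can also be enforced by finite unary costs greater than $\sum_e h_e$. The labeling that gives label 3 to all objects except $t_1,t_2$ is called *trivial*.

The LP relaxation over the local marginal polytope assigns a distribution $\mu_v$ on the labels to each object, and a coupling of $\mu_u$ and $\mu_v$ to each object pair. Under the best coupling the two labels differ with probability $\frac12\|\mu_u-\mu_v\|_1$. Eliminating the couplings thus gives the relaxation of Călinescu, Karloff and Rabani [2].

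Write $\mu_v=(X_v,Y_v,1-X_v-Y_v)$. A *placement* is a map $v\mapsto(X_v,Y_v)\in\mathbb R^2$ that sends $t_1,t_2,t_3$ to $(1,0),(0,1),(0,0)$. It is *feasible* if all $\mu_v$ are non-negative. For an object pair $e$ directed from $u$ to $v$, put

$$\xi_e=X_v-X_u,\qquad \eta_e=Y_v-Y_u,\qquad d_e=\max\{|\xi_e|,|\eta_e|,|\xi_e+\eta_e|\}.\tag{2}$$

Then $d_e=\frac12\|\mu_u-\mu_v\|_1$, and the relaxation reads

$$\min\ \sum_{e\in E}h_ed_e\quad\text{over feasible placements.}\tag{3}$$

Labelings are the integral feasible placements. The relaxation is *tight* if (1) and (3) have the same value.

## 3 Summary of Results

The *incidence graph* of a matrix joins row $i$ to column $j$ whenever entry $(i,j)$ is non-zero. A matrix or a system of equations is *planar* if its incidence graph is planar. We consider the following problems.

**Problem:** ThreeSeed
**Instance:** A connected plane graph with weights and three seeds on the outer face.
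**Solution:** An optimal labeling in (1).

**Problem:** ThreeSeed-LP
**Instance:** As for ThreeSeed.
**Solution:** An optimal placement in (3).

**Problem:** LinProg
**Instance:** $\mathbf A\in\mathbb Z^{m\times n}$, $\mathbf b\in\mathbb Z^m$, $\mathbf c\in\mathbb Z^n$.
**Solution:** A minimizer of $\mathbf c^\top\mathbf x$ subject to $\mathbf{Ax}=\mathbf b$, $\mathbf x\ge\mathbf 0$, or the answer 'infeasible' or 'unbounded'.

**Problem:** PlanarLinProg
**Instance and solution:** As for LinProg, with $\mathbf A$ planar.

**Instance Sizes.** We charge $\lceil\log_2(|a|+1)\rceil$ bits for an integer $a$, so zeros are free. The size $L$ of a linear program is $m+n$ plus the bits of $\mathbf A,\mathbf b,\mathbf c$. Its dense encoding has length $\Theta(L+mn)$. The size $L$ of a seeded instance is $|V|+|E|$ plus the bits of the weights.

Time bounds refer to constructing the output instances on a RAM with words of logarithmic length. A reduction constructs at most two instances, the second only to tell 'infeasible' from 'unbounded'. Decoding takes a linear number of arithmetic operations on the returned solution.

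**Existing Results.** The two results that we set against each other are the following.

**Theorem 1 ([13,15]).** LinProg *reduces in linear time to the LP relaxation of the Potts min-sum problem with an arbitrary graph and arbitrary unary costs.*

The papers [14,15] also treat planar graphs, in quadratic time and with unrestricted unary costs.

**Theorem 2 ([3]).** ThreeSeed *can be solved with a linear number of operations.*

If the outer face is split at the seeds into three dual vertices, the value of (1) is the least sum of distances from a dual vertex to these three [3,11]. In particular, it can be computed in NC.

**Contributions.** We prove the following.

**Theorem 3.** *Let $N=L+mn$.* LinProg *reduces in time $\mathcal O(N\log N)$ to* ThreeSeed-LP *with $\mathcal O(N)$ objects and weights $\mathcal O(N^2)$. In every output instance, the trivial labeling is the unique optimal labeling.*

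Thus the relaxation is hard even when the optimal labeling is known in advance.

**Theorem 4.** PlanarLinProg *and* ThreeSeed-LP *reduce to each other in time $\mathcal O(L\log L)$.*

By Theorem 4, removing the term $mn$ from Theorem 3 would amount to making every sparse linear program planar in nearly linear time. This seems unlikely, since planar structure permits faster solvers than are known in general [7].

**Theorem 5.** *Every non-empty bounded polyhedron $\{\mathbf x\ge\mathbf 0\mid\mathbf{Ax}=\mathbf b\}$ is a linear image of the set of optimal solutions of an instance of* ThreeSeed-LP *with $\mathcal O(L+mn)$ objects.*

**Theorem 6.** *Deciding whether the relaxation of an instance of* ThreeSeed *is tight is* P*-complete under logarithmic-space reductions, even if all weights equal 1.*

**Corollary 7.** LinProg *reduces in polynomial time to* ThreeSeed-LP *on square 4-connected grids with non-negative weights and with the seeds in three corners.*

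**Corollary 8.** LinProg *reduces in time $\mathcal O(N\log N)$ to the bidirected cut relaxation, in its flow form, of the Steiner tree problem on planar graphs with three terminals.*

Theorems 3–5 are proved in §4–§6, Theorem 6 in §7, and the corollaries in §8.

## 4 Encoding a Floorplan

A *floorplan* is a dissection of an axis-parallel rectangle into finitely many rectangles, called *rooms*, some of which are *marked*. Its *vertices* are the corners of the rooms. They cut the sides of the rooms into *walls*. A maximal straight union of walls is a *line*. We denote the four outer corners by $\mathrm{sw},\mathrm{se},\mathrm{nw},\mathrm{ne}$. Horizontal walls are directed to the right and vertical walls upwards. The *diagonal* of a marked room is directed from its upper left to its lower right corner.

A *realization* assigns a point $(X_v,Y_v)$ to each vertex, with sw at the origin, so that:

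- (R1) $\xi_e\ge0$ and $\eta_e=0$ for every horizontal wall.
- (R2) $\xi_e=0$ and $\eta_e\ge0$ for every vertical wall.
- (R3) $\xi_e+\eta_e=0$ for every diagonal.

In words, the floorplan is redrawn so that the marked rooms become squares. Rooms may degenerate. We write $\sigma=X_{\mathrm{ne}}+Y_{\mathrm{ne}}$.

### 4.1 The Graph and Its Weights

The objects are the vertices of the floorplan and two new objects $t_1,t_2$. We set $t_3=\mathrm{sw}$. The object pairs are:

- the walls and the diagonals;
- two *extra walls*, a horizontal one from se to $t_1$ and a vertical one from nw to $t_2$;
- two *ties* $f_1,f_2$, directed from ne to $t_1$ and to $t_2$.

This graph is planar. Its outer cycle passes through $t_3,\mathrm{se},t_1,\mathrm{ne},t_2,\mathrm{nw}$ in this order. We identify a placement with its restriction to the floorplan.

Every vertex other than an outer corner is interior to a line. Hence from every vertex we can follow walls right and up to ne, left and down to sw, right and down to se, and left and up to nw. We use this to choose two families of paths.

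An *ascending path* starts at $t_3$ and follows walls in their direction. For each of the $W$ walls of the floorplan, choose an ascending path through it that ends at ne. For each extra wall, choose one that ends with that wall. Let $p_e\ge1$ be the number of chosen paths through the wall $e$. Adding the increments of $X+Y$ along these paths gives

$$\sum_{\text{walls}}p_e(\xi_e+\eta_e)=W\sigma+2.\tag{4}$$

Here and below, sums over walls include the extra walls.

A *descending path* goes from $t_2$ to $t_1$. It uses horizontal walls and diagonals in their direction, and vertical walls against their direction. For each wall, extra wall and diagonal, choose a descending path through it. Let $Q$ be the number of chosen paths, and $q_e\ge1$ the number through $e$. Adding the increments of $X-Y$ gives

$$\sum_{\text{horizontal}}q_e(\xi_e-\eta_e)+\sum_{\text{vertical}}q_e(\eta_e-\xi_e)+\sum_{\text{diagonals}}q_e(\xi_e-\eta_e)=2Q.\tag{5}$$

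Put $R=Q+1$ and $C=2(Q+R+RW)$, and define

$$h_e=\begin{cases}Rp_e+q_e&\text{for a wall or an extra wall,}\\ 2q_e&\text{for a diagonal,}\\ RW&\text{for a tie.}\end{cases}\tag{6}$$

### 4.2 Optimal Placements

Define the *slack* of a placement by

$$\begin{aligned}S={}&\sum_{\text{horizontal}}\big[2q_e(d_e-\xi_e)+(Rp_e-q_e)(d_e-\xi_e-\eta_e)\big]\\&+\sum_{\text{vertical}}\big[2q_e(d_e-\eta_e)+(Rp_e-q_e)(d_e-\xi_e-\eta_e)\big]\\&+\sum_{\text{diagonals}}q_e\big[(d_e-\xi_e)+(d_e+\eta_e)\big]\\&+RW\big[(d_{f_1}-\xi_{f_1})+(d_{f_2}-\eta_{f_2})\big].\end{aligned}\tag{7}$$

Each parenthesis containing a length $d$ is non-negative by (2), and its coefficient is a positive integer.

**Lemma 9.** *Every placement, feasible or not, has cost $C+S$ under the weights (6). We have $S=0$ if and only if the placement is a realization with $\sigma\le1$. Such a placement is feasible.*

*Proof.* The coefficient of $d_e$ in (7) is $h_e$. The remaining terms of a horizontal wall are $-Rp_e(\xi_e+\eta_e)-q_e(\xi_e-\eta_e)$. Those of a vertical wall are $-Rp_e(\xi_e+\eta_e)-q_e(\eta_e-\xi_e)$, and those of a diagonal are $-q_e(\xi_e-\eta_e)$. Using (4), (5) and $\xi_{f_1}+\eta_{f_2}=2-\sigma$, we get

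$$S=\sum_eh_ed_e-R(W\sigma+2)-2Q-RW(2-\sigma)=\sum_eh_ed_e-C.$$

Let $S=0$. A horizontal wall then has $d_e=\xi_e=\xi_e+\eta_e$, which gives (R1). Condition (R2) follows symmetrically. A diagonal has $d_e=\xi_e=-\eta_e$, which gives (R3). Finally, $Y_{\mathrm{ne}}\le d_{f_1}=1-X_{\mathrm{ne}}$, so $\sigma\le1$.

Conversely, take a realization with $\sigma\le1$. Every vertex lies on an ascending path to ne, so it is placed in $[0,X_{\mathrm{ne}}]\times[0,Y_{\mathrm{ne}}]$. The placement is therefore feasible. The corners se and nw lie on the axes, so the extra walls also satisfy (R1) and (R2). Every diagonal has $\xi_e=-\eta_e\ge0$. The ties have $d_{f_1}=1-X_{\mathrm{ne}}$ and $d_{f_2}=1-Y_{\mathrm{ne}}$. Hence all terms of (7) vanish. $\square$

The zero realization is the trivial labeling. To pull the floorplan open, we strengthen the ties:

$$h'_e=2h_e+[\![e\text{ is a tie}]\!].\tag{8}$$

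**Proposition 10.** *Under the weights (8), every placement costs at least $2C+1$, with equality exactly for the realizations with $\sigma=1$. If every realization has $X_{\mathrm{ne}}=Y_{\mathrm{ne}}$, then the trivial labeling is the only labeling with $S=0$, and it is the unique optimal labeling.*

*Proof.* The cost is $2C+2S+d_{f_1}+d_{f_2}$. By the triangle inequality, $d_{f_1}+d_{f_2}\ge1$. If $S=0$, then $d_{f_1}+d_{f_2}=2-\sigma$. This proves the first claim.

A labeling with $S=0$ is an integral realization with $2X_{\mathrm{ne}}=2Y_{\mathrm{ne}}\le1$. It is therefore trivial, and it costs $2C+2$. Any other labeling has integer slack $S\ge1$ and costs at least $2C+3$. $\square$

### 4.3 Complexity of Encoding

The graph has $\mathcal O(W)$ objects and object pairs. Since $p_e,q_e,R=\mathcal O(W)$, the weights are $\mathcal O(W^2)$.

To compute them, fix at every vertex one admissible first step towards each outer corner. This gives four rooted trees. Join each wall or diagonal to the required corners along these trees. The numbers $p_e,q_e$ are then obtained by summing over subtrees, in total time $\mathcal O(W)$.

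## 5 Encoding an Elementary System

An *elementary system* has variables $z_1,\dots,z_n\ge0$, one of which, the *unit*, is fixed to 1. It has $m$ equations of the form

$$z_a=z_b\qquad\text{or}\qquad z_a=z_b+z_c,\tag{9}$$

each with distinct variables. In this section, $m$ and $n$ refer to this system. We assume that every variable occurs in an equation; an unused variable can be equated with a new one.

Let $J_i$ be the smallest interval containing the indices of the variables of equation $i$. Let $I_j$ be the smallest interval containing the indices of the equations that use $z_j$. A pair $(i,j)$ is an *overlap* if $j\in J_i$ and $i\in I_j$. The number $\chi$ of overlaps satisfies $\max\{m,n\}\le\chi\le mn$.

**Proposition 11.** *In time $\mathcal O(\chi\log\chi)$ one can construct a floorplan with $\mathcal O(\chi)$ walls, an integer $D$, and horizontal walls $e_1,\dots,e_n$ such that:*

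*(a) Every realization has $X_{\mathrm{ne}}=Y_{\mathrm{ne}}$. If $\sigma=1$, the numbers $z_j=2D\xi_{e_j}$ solve the system.*

*(b) Every solution in $[0,1]^n$ is obtained in this way.*

### 5.1 Elementary Constructions

Put $D=8\max\{m,n\}+8$. We draw the boundary of $[0,D]^2$ and superimpose the following constructions in it (see Figure 1).

- **Ruler** consists of all the unit squares along the bottom side and along the left side. They are marked.
- **Variable** $j$ is the boundary of the rectangle $[8j,8j+1]\times[8\min I_j-1,\ 8\max I_j+3]$. Its top side is $e_j$. The rectangle of the unit is prolonged down to height 1, where it stands on a square of Ruler.
- **Equation** $i$ is the boundary of the rectangle $[\alpha_i,\ 8\max J_i+2]\times[8i,8i+2]$, where $\alpha_i=8\min J_i-3$. We cut this rectangle horizontally at height $8i+1$ and vertically at abscissa $\alpha_i+1$. The two unit squares at its left end form the *cap* and are marked. The two remaining parts are *lanes*, the lower one for $z_a$ and the upper one for $z_b$. If the equation contains $z_c$, we instead cut the upper part at height $8i+\frac32$, into a lane for $z_b$ and, above it, a lane for $z_c$. The intersection of each lane with the rectangle of its variable is marked.

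```
             z_a       z_b       z_c
            |   |     |   |     |   |
  +-----+---+---+-----+---+-----+---+--+
  |#####|   |   |     |   |     |###|  |   lane of z_c
  |#####+---+---+-----+---+-----+---+--+
  |#####|   |   |     |###|     |   |  |   lane of z_b
  +-----+---+---+-----+---+-----+---+--+
  |#####|   |###|     |   |     |   |  |   lane of z_a
  +-----+---+---+-----+---+-----+---+--+
    cap     |   |     |   |     |   |
```

**Fig. 1.** The equation $z_a=z_b+z_c$ crossed by its variables (not to scale). Marked rooms are shaded.

### 5.2 The Encoding Algorithm

After drawing these constructions, we complete the drawing in two steps.

1. Extend the top and bottom sides of every Variable rectangle in both directions until they next meet a vertical segment. The bottom side of the unit needs no extension.
2. Extend the left and right sides of every Equation rectangle in both directions until they next meet a horizontal segment.

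Now every vertex except the four outer corners is interior to a straight part of the drawing. So no bounded face has a reflex angle, and all bounded faces are rectangles. The extensions enter neither Ruler nor the Variable and Equation rectangles. Hence the marked regions are rooms and each $e_j$ is a wall.

*Proof of (a).* In a realization, $Y$ is constant on each horizontal line and $X$ on each vertical line. Neighboring squares of Ruler share a side, so they all have the same side length $\rho$. Thus $X_{\mathrm{ne}}=Y_{\mathrm{ne}}=D\rho$, and $\sigma=1$ means $\rho=1/(2D)$.

The rectangle of variable $j$ has width $\xi_{e_j}\ge0$. For the unit this width is $\rho$, because its sides continue those of a square of Ruler. The marked room in a lane makes the height of the lane equal to the width of its variable. The two squares of a cap have the same width and therefore the same height. Hence the lowest lane is as high as the other lanes together, which is equation (9).

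*Proof of (b).* Let $\mathbf z\in[0,1]^n$ be a solution. Move the right side of Variable $j$ to abscissa $8j+z_j$; for the unit this changes nothing. In Equation $i$, move the vertical cut to abscissa $\alpha_i+z_a$. Move its segments at heights $8i+1$, $8i+\frac32$ (if present) and $8i+2$ to heights

$$8i+z_a,\qquad 8i+z_a+z_b,\qquad 8i+2z_a.$$

Every segment that moves is a whole line. Every vertex lies on one horizontal and one vertical line, and it moves with them.

Vertical lines start at integer abscissae and move left by at most 1, so no horizontal wall is reversed. The horizontal lines of Equation $i$ keep their order and stay in the band of heights $[8i,8i+2]$. Outside Ruler this band contains no other horizontal line, so no vertical wall is reversed. By (9), all marked rooms are now squares. Scaling by $1/(2D)$ gives the required realization.

### 5.3 Complexity of Encoding

Variable $j$ meets Equation $i$ only if $(i,j)$ is an overlap or $z_j$ is the unit. Each meeting creates $\mathcal O(1)$ vertices, and there are $\mathcal O(m+n)$ other vertices. All intersections and extensions are found by plane sweeps in time $\mathcal O(\chi\log\chi)$. This completes the proof of Proposition 11.

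The number of overlaps depends on the numbering of the variables and equations.

**Lemma 12.** *A planar elementary system can be renumbered in time $\mathcal O(m\log m)$ so that $\chi\le3m$.*

*Proof.* By [8], the two classes of a planar bipartite graph can be represented, in linear time, by horizontal and vertical segments so that a horizontal and a vertical segment meet exactly when their vertices are adjacent. Represent the equations by horizontal segments and number them by height. Number the variables by abscissa. Ties are broken arbitrarily.

If $(i,j)$ is an overlap, the abscissa of segment $j$ lies in the range of segment $i$, and the height of segment $i$ lies in the range of segment $j$. So the two segments meet, and $z_j$ occurs in equation $i$. $\square$

## 6 Encoding a Linear Program

To treat general and planar programs together, we define a *layout* of a matrix. It is a connected plane graph $H$ with a subtree for each row and each column, subject to two conditions. Every node lies in $\mathcal O(1)$ of the trees. For every non-zero entry, the trees of its row and its column share a specified node. We denote the number of nodes by $|H|$ and use three kinds of layouts.

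- (L1) Any $m\times n$ matrix has a layout on the $m\times n$ grid, whose rows and columns serve as the trees.
- (L2) A planar matrix has a layout with $|H|=\mathcal O(L)$. Subdivide every edge of its incidence graph, take the stars of the original vertices as the trees, and add edges to make the graph connected.
- (L3) Program (3) on a plane graph has a standard form with a layout of size $\mathcal O(|V|)$. Use non-negative variables $\mu_v(k)$ and $\delta^\pm_{uv}(k)$, the normalization and seed constraints, and the equations $\mu_u(k)-\mu_v(k)=\delta^+_{uv}(k)-\delta^-_{uv}(k)$. Minimize $\sum h_{uv}(\delta^+_{uv}(k)+\delta^-_{uv}(k))$. Subdivide every object pair and give $\mu_v(k)$ the star of $v$. Every other row and column gets the single node of its object or object pair.

### 6.1 From a Layout to a Planar System

Let $\mathbf B$ be an integer matrix with $\beta$ bits in total. Consider

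$$\Pi=\{\mathbf w\ge\mathbf 0\mid \mathbf{Bw}=\mathbf 0,\ \tau=1\},\tag{10}$$

where $\tau$ is a designated coordinate of $\mathbf w$. Every minor of $\mathbf B$ has absolute value at most $\prod_{i,j}(1+|B_{ij}|)\le2^\beta$. By Cramer's rule, every vertex of $\Pi$ has coordinates at most $2^\beta$. If $\Pi$ is non-empty, it has a vertex.

**Proposition 13.** *Let $\ell=2\beta+1$. Given a layout of $\mathbf B$, one can construct in time $\mathcal O(\beta+|H|)$ a planar elementary system whose variables include $\mathbf w$ and for which:*

*(a) Every solution satisfies $2^\ell\mathbf w\in\Pi$.*

*(b) If $\mathbf w\in\Pi$ has coordinates at most $2^\beta$, then $2^{-\ell}\mathbf w$ extends to a solution with all values in $[0,1]$.*

*Proof.* We may assume that $H$ has maximum degree 3. Otherwise, replace each node by a path that receives its edges in cyclic order, and include this path in every tree that contained the node. Below, every intermediate result gets a new variable.

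1. *Copying.* Put a copy of $w_j$ at each node of the tree of column $j$, one of them being $w_j$ itself. Equate the copies along the edges of the tree.

2. *Multiplying.* For each $B_{ij}\ne0$, attach to its specified node a new path with one node per bit of $|B_{ij}|$. Copy $w_j$ outwards along this path, and compute $|B_{ij}|w_j$ inwards by Horner's rule. A value $u$ is doubled by the equations $u'=u$ and $u''=u+u'$.

3. *Summing.* Along the tree of row $i$, add up towards a root the products with $B_{ij}>0$. Separately, add up those with $B_{ij}<0$. Equate the two sums. An empty sum is a variable $o$ forced to zero by $u=u'$ and $u=u'+o$, where $u,u'$ are new.

4. *Uncrossing.* Each node now holds $\mathcal O(1)$ variables and equations, and each equation uses only variables at its own or adjacent nodes. Draw the items of a node in a small disc. Draw the incidences between adjacent nodes as parallel arcs along their edge. In general position, this is a drawing of the incidence graph with $\mathcal O(1)$ simple crossings in each disc and none elsewhere.

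   The crossings cut an arc from a variable to an equation into pieces. Put a new variable on each piece. Equate the first with the original variable, and let the last replace it in the equation. Each crossing is now surrounded by distinct variables $u,v,u',v'$ in cyclic order. Replace the crossing by a new variable $s$ and the equations
   $$s=u+v,\qquad s=u'+v,\qquad s=u+v'.$$
   They force $u'=u$ and $v'=v$. Each can be drawn in its own quadrant of the crossing, so the system becomes planar.

5. *Scaling.* Add the unit $u_0$, the equations $u_k=u'_k$ and $u_{k-1}=u_k+u'_k$ for $k=1,\dots,\ell$, and the equation $\tau=u_\ell$. This part is planar and shares only $\tau$ with the rest, so the whole system is planar.

Steps 1–4 express $\mathbf{Bw}=\mathbf 0$, and step 5 expresses $\tau=2^{-\ell}$. This proves (a).

For (b), evaluate steps 1–4 at $\mathbf w$, setting the auxiliary variables of empty sums to zero. The values in steps 1–3 are at most $2^{2\beta}$, and those in step 4 are at most $2^{2\beta+1}$. These equations are homogeneous, so we may scale all the values by $2^{-\ell}$. Step 5 is then satisfied by $u_k=u'_k=2^{-k}$. $\square$

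### 6.2 The Reductions

By duality, $\mathbf x$ is optimal for an instance of LinProg if and only if it extends to a non-negative solution of

$$\mathbf{Ax}=\mathbf b\tau,\qquad \mathbf A^\top(\boldsymbol\lambda^+-\boldsymbol\lambda^-)+\mathbf s=\mathbf c\tau,\qquad \mathbf c^\top\mathbf x=\mathbf b^\top(\boldsymbol\lambda^+-\boldsymbol\lambda^-)\tag{11}$$

with $\tau=1$. This system has the form (10) with $\beta=\mathcal O(L)$.

A layout of $\mathbf A$ gives a layout of (11) on the same graph. The variables $\lambda_i^\pm$ and equation $i$ of the first block get the tree of row $i$. The variables $x_j,s_j$ and equation $j$ of the second block get the tree of column $j$. The variable $\tau$ and the last equation get a spanning tree of $H$.

Put $N'=L+|H|$. Apply Proposition 13, Lemma 12 and Proposition 11, and give the resulting floorplan the weights (8). In time $\mathcal O(N'\log N')$ we obtain an instance of ThreeSeed-LP with $\mathcal O(N')$ objects and weights $\mathcal O(N'^2)$. By Proposition 10, it has these properties:

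- If (11) is solvable, a vertex of $\Pi$ gives a realization with $\sigma=1$, so the value of (3) is $2C+1$.
- If the value of (3) is $2C+1$, every optimal placement is a realization with $\sigma=1$ and gives a solution of (11). Explicitly, if $e(j)$ is the wall of the variable $x_j$, then
$$x_j=2^{\ell+1}D\,\xi_{e(j)}.\tag{12}$$
- The trivial labeling is the unique optimal labeling.

If (11) is unsolvable, we repeat the construction with $\mathbf c=\mathbf 0$ to decide between 'infeasible' and 'unbounded'. Layout (L1) now proves Theorem 3, and layout (L2) proves one direction of Theorem 4.

For the other direction, form (11) for the program in (L3) and apply only Proposition 13. The resulting planar system is an instance of PlanarLinProg with zero objective, since the row that fixes the unit adds just a leaf to the incidence graph. This completes the proof of Theorem 4.

For Theorem 5, use (L1) and only the first block of (11). Now $\Pi$ is the convex hull of its vertices, so all its points have coordinates at most $2^\beta$. By parts (a) and (b) of Propositions 11 and 13, the map (12) takes the set of optimal placements onto the given polytope.

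## 7 Encoding a Boolean Circuit

We now prove Theorem 6. Tightness is decidable in polynomial time, because both (1) and (3) can be solved in polynomial time.

For hardness we use the monotone circuit value problem, which is P-complete under logarithmic-space reductions [9]. Let the circuit have $r$ nodes, counting inputs and gates. We may assume that each gate $g$ has two distinct predecessors $a,b$. Introduce a variable $z_g\ge0$ for each node and require

$$\begin{aligned}&z_g=0&&\text{for a false input,}\\&z_g\le z_a,\quad z_g\le z_b&&\text{for an AND gate,}\\&2z_g\le z_a+z_b&&\text{for an OR gate.}\end{aligned}\tag{13}$$

With auxiliary and slack variables, each of these constraints becomes $\mathcal O(1)$ equations (9). The unit occurs only in one separate equation, with a new variable.

Apply Proposition 11 with any numbering, and let $e^*$ be the wall of the output gate. With $h$ from (6), use the weights $Mh_e-[\![e=e^*]\!]$, where $M=\gamma r+1$ and $\gamma$ is a positive integer constant fixed below. By Lemma 9, a placement costs

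$$MC+MS-d_{e^*}.\tag{14}$$

The trivial labeling costs $MC$. Every other labeling has $S\ge1$ and $d_{e^*}\le1$. So the value of (1) is $MC$.

**The output is true.** Give true inputs the value $\frac12$. Give each AND gate the minimum, and each OR gate the mean, of the values of its predecessors. This extends to a solution of the elementary system in $[0,1]$ with a positive value at the output. By Proposition 11(b), some feasible placement has $S=0$ and $d_{e^*}>0$. Hence the relaxation is not tight.

**The output is false.** Take any placement. For a horizontal wall,

$$|\eta_e|\le(d_e-\xi_e)+(d_e-\xi_e-\eta_e).$$

By (7), $Y$ therefore varies by at most $S$ along any horizontal line. Likewise, $X$ varies by at most $S$ along any vertical line, and $|\xi_e+\eta_e|\le S$ for every diagonal.

Put $z_j=d_{e_j}\ge0$, so that $|z_j-\xi_{e_j}|\le S$. The proof of Proposition 11(a) obtains each equation (9) as a signed sum of $\mathcal O(1)$ equalities. Each of them either compares two vertices on one line or is an instance of (R3). So $\mathbf z$ satisfies every equation (9) up to an error $\mathcal O(S)$. Since the slack variables are non-negative, $\mathbf z$ violates each constraint (13) by at most $\gamma S$, for an absolute constant $\gamma$.

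Let inputs have depth 1. A false AND gate has a false predecessor, and a false OR gate has two. By induction, every false node of depth $k$ satisfies $z_g\le k\gamma S$. In particular $d_{e^*}\le\gamma rS$, so (14) is at least $MC$. Hence the relaxation is tight.

Finally, replace each object pair of weight $h$ by $h$ parallel paths of length two with unit weights. The graph remains planar with the seeds on the outer face. By the triangle inequality, the values of (1) and (3) do not change.

All coordinates and weights in this construction are polynomially bounded. Each of its constantly many stages only compares and counts such numbers, or follows the steps fixed in §4.3. So the reduction runs in logarithmic space. As P is closed under complement, Theorem 6 follows.

## 8 Grids and Steiner Trees

**Proof of Corollary 7.** Take an instance from Theorem 3. Enlarge its floorplan, as drawn in §5, by a factor of 10 and lay it on the grid $\{-1,\dots,10D+2\}^2$. Represent each vertex by the $3\times3$ *block* of pixels centered at it. The blocks of $t_1$ and $t_2$ are the rightmost column and the top row, each without their common pixel. The block of each seed contains a corner of the grid, which becomes the new seed.

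Represent walls by straight paths between blocks, and extra walls and ties by single grid edges. A marked room has the form $[a,a+10]\times[b,b']$ with $b'-b\ge5$. Route its diagonal through the points

$$(a+1,b'-1),\quad(a+5,b'-1),\quad(a+5,b+1),\quad(a+9,b+1).$$

The interiors of these paths avoid each other and the blocks. Give every edge of a path the weight of its object pair. Give the edges inside blocks a weight greater than the total weight of all path edges, and give the remaining edges weight 0.

Suppose the edges of a block have total length $\lambda>0$ in some placement. Move all its pixels to the position of one of them, choosing the seed if the block contains one. Each pixel moves by at most $\lambda$, so the cost strictly decreases. Optimal placements are thus constant on blocks. By the triangle inequality, the least cost of each path is then the cost of its object pair. So optimal placements of the grid induce optimal placements of the original instance. $\square$

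**Proof of Corollary 8.** We use the planar duality between the two relaxations, which Vicari [17] pointed out for his integrality gap instances.

In flow form [18], the bidirected cut relaxation with terminals $s_1,s_2,s_3$ buys capacities for both directions of each edge, at the cost of that edge. The capacities must admit a unit flow from $s_3$ to $s_1$ and, separately, a unit flow from $s_3$ to $s_2$. If these flows have net values $\phi_1,\phi_2$ on an edge, the least total capacity it needs is

$$\max\{\phi_1,\phi_2,0\}-\min\{\phi_1,\phi_2,0\}=\max\{|\phi_1|,|\phi_2|,|\phi_1-\phi_2|\}.\tag{15}$$

Take the planar dual of an instance from Theorem 3, with the weights as costs. Split the vertex of the outer face into $s_1,s_2,s_3$, where $s_k$ belongs to the arc of the outer cycle opposite to $t_k$.

The differences of a function on the objects form a flow in the dual graph that is conserved at every inner face. Conversely, every such flow comes from a unique function vanishing at $t_3$. With a suitable orientation of the dual edges, the net outflow at $s_k$ is the increment of the function along the arc of $s_k$, traversed in the cyclic order $t_1,t_2,t_3$.

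Thus $\phi_1=\eta$ and $\phi_2=-\xi$ define a bijection between placements, feasible or not, and pairs of unit flows. Under it, (15) equals $d_e$. Proposition 10 holds for all placements, so the reduction of §6.2 applies unchanged. $\square$

## 9 Conclusion

The difficulty of the Potts relaxation does not come from the NP-hardness of labeling, from non-planarity, or from unary costs spread over the graph. Three seeds on the boundary of a planar graph already give it the full power of planar linear programming. Any fast exact method for this special case would be a fast method for all planar linear programs. On this class, (1) should be solved directly by shortest paths, which is both cheaper and exact.

Our results concern exact solutions and do not rule out fast algorithms of low accuracy. They also use the freedom to choose either the graph (Theorem 6) or the weights (Corollary 7). We do not know whether the relaxation remains hard on a full square grid with unit weights, when the only input is a labeling of its boundary.
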